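# How long do stochastic differential equations model first order optimization methods?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic differential equations are used to predict the long time behavior of stochastic optimization schemes. Without convexity, the estimates that justify them contain a factor exponential in time, and say nothing after about $h^{-1}\ln(1/h)$ iterations of step $h$. This article removes that factor.

For nondegenerate sampling noise, which may be discrete and state dependent, we show that the whole trajectory of the stochastic gradient scheme, or of the stochastic Nesterov scheme, stays within $O(h\ln(1/h))$ of a solution of its SDE during $h^{-2}$ iterations, up to logarithms. No convexity or stability is assumed. The distance is optimal, and the number of iterations is optimal up to logarithms. For the gradient scheme, the approximation extends to $h^{-9/4+o(1)}$ iterations on every smooth coercive objective, and to exponentially many iterations when the saddle points are strict.

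**Keywords:** SDEs, strong approximation, nonconvex optimization, Nesterov scheme, coupling.

## 1 Introduction

Continuous time models are a standard tool for the study of first order methods, notably since the work of Su, Boyd and Candès [21]. Suppose that the objective is an expectation $F(x)=\mathbb E[f(x,\omega)]$. Following Li, Tai and E [16], the stochastic gradient scheme

$$X_{n+1}=X_n-h\nabla f(X_n,\omega_n)\tag{1}$$

is then modeled by the equation

$$dY_t=-\nabla F(Y_t)\,dt+\sqrt h\,\Sigma(Y_t)^{1/2}dB_t,\qquad \Sigma(x)=\operatorname{Cov}\nabla f(x,\omega).\tag{2}$$

Dambrine, Dossal, Puig and Rondepierre [4] prove that, for additive Gaussian noise, such an SDE is at distance $O(h)$ from the scheme on a fixed interval $[0,T]$, whereas the gradient flow is at distance $O(\sqrt h)$. They then study the SDE as $t\to+\infty$. These two steps are not connected, because their constant grows at least exponentially with $T$. They also point out that their approximation result does not cover the Nesterov scheme.

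For general noise, Fontaine, De Bortoli and Durmus [6] obtain the order $\sqrt h$, up to a logarithm, on a fixed interval. They suggest that the SDE may then be no better than the ODE. Other couplings of Markov chains with diffusions on fixed intervals are due to Kurtz [14] and to Konakov, Kucher and Mammen [12]. The approximation results on long intervals that we know of rely on contraction. This is the case for the weak estimates of [5, 15] and for the Gaussian approximations near a stable point of [10, 19]. In [3, 22] the diffusion approximation is restarted on successive intervals, so that no single solution follows the algorithm.

Near a saddle point, two trajectories driven by the same noise do separate exponentially fast. We therefore ask for how long *some* process with the law of the SDE can follow the algorithm. Write $\ell=\ln(1/h)$. The contribution of this article has two parts.

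First, we construct couplings for which the following bounds hold simultaneously for all the first $N$ iterates, with probability tending to one.

| Scheme | Objective | Distance | Iterations |
|---|---|---|---|
| gradient | Lipschitz gradient | $h\ell$ | $N=o(h^{-2}\ell^{-2})$ |
| gradient | smooth, coercive | $h^2\sqrt N\,\ell^{7/2}$ | $h^{-2}\leqslant N\leqslant h^{-9/4}\ell^{-5}$ |
| gradient | smooth, coercive, strict saddles | $h\ln N$ | $h^{-1}\leqslant N\leqslant e^{c/h}$ |
| Nesterov | coercive, Lipschitz gradient | $h\ell$ | $N=o(h^{-2}\ell^{-2})$ |

Second, we show that the first and last lines are sharp. The distance $h\ell$ cannot be improved. When $N\gg h^{-2}\ell$, even an approximation of order one can fail (Theorems 3 and 6).

The method has three steps. On each unit time interval we couple the scheme with a restarted diffusion, using Zaitsev's version [23] of the Komlós–Major–Tusnády theorem [11]. A feedback control then makes a single diffusion follow these pieces. Finally, Girsanov's theorem shows that the control hardly changes the law of that diffusion. The control has size about $h$ and the noise has size $\sqrt h$, so the entropy cost is about $h$ per unit time.

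Adding a control and paying for it in total variation is the generalized coupling technique of Hairer, Mattingly and Scheutzow [7] and Kulik and Scheutzow [13]. Related arguments are applied to discretization errors in [1, 8]. To our knowledge, the horizons above and their optimality are new.

Section 2 proves a general approximation theorem. Section 3.1 treats the gradient scheme under three sets of hypotheses, and Section 3.2 treats the Nesterov scheme. The estimates on bounded intervals and the main counterexample are in the appendices.

## 2 On the error of approximation over long horizons

Let $(\omega_n)$ be independent and identically distributed in a Polish space, and let $t_n=nh$. We consider in $\mathbb R^m$ the scheme

$$X_{n+1}=X_n+h\,\Phi(t_n,X_n)+h\,\sigma(t_n,X_n)\,\eta(t_n,X_n,\omega_n)+h^2\rho_n(X_n,\omega_n)\tag{3}$$

and the equation

$$dY_t=\Phi(t,Y_t)\,dt+\sqrt h\,\sigma(t,Y_t)\,dB_t,\qquad Y_0=X_0=x_0,\tag{4}$$

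where $B$ is a Brownian motion in $\mathbb R^q$. All functions are measurable, and $\rho_n$ may depend on $h$. The hypotheses are the following.

**(H1)** $\Phi$ and $\sigma$ are bounded by $K$ and $K$-Lipschitz in $(t,x)$, and $|\rho_n|\leqslant K$.

**(H2)** For every $(t,x)$, the vector $\eta(t,x,\omega_0)$ is centered, has covariance $I_q$, and satisfies $\mathbb E\,e^{|\eta|^2/K^2}\leqslant2$. The noise $\xi=\sigma\eta$ is $K$-Lipschitz in $x$ for every $(t,\omega)$.

**(H3)** There are an open set $D\ni x_0$, a matrix $A$ whose eigenvalues have positive real parts, and a locally bounded function $g\geqslant1$ such that, for $t\geqslant 0$, $y\in D$ and $|z|\leqslant1$,

$$\Phi(t,y+z)-\Phi(t,y)+Az=\sigma(t,y)\,a\quad\text{for some $a$ with }|a|\leqslant g(t)|z|.$$

The positive constants $c,C$ may change from line to line. They depend on the data of the problem, including the dimension, but not on $h$, $N$, or the parameters $p,\kappa$ used below. All statements are for $h$ small enough. We write $T=Nh$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

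**Definition 1.** For $\varepsilon>0$, let

$$\pi_N(\varepsilon)=\inf\ \mathbb P\Big(\max_{n\leqslant N}|X_n-Y_{t_n}|>\varepsilon\Big),$$

where the infimum is over all couplings of the law of the scheme with the law of the solution of the SDE.

**Theorem 1.** *Under (H1), (H2) and (H3), for every $N\geqslant1$,*

$$\pi_N(Ch\ell)\leqslant C\ell\Big(h\int_0^Tg(t)^2dt\Big)^{1/2}+\mathbb P\big(Y\text{ leaves }D\text{ during }[0,T]\big).$$

*In particular, if $g$ is bounded and $D=\mathbb R^m$, then $\pi_N(Ch\ell)\leqslant Ch\ell\sqrt N$.*

We comment on the statement before proving it. Hypothesis (H3) is not a stability assumption. It holds for every Lipschitz drift, with $A=I$, as soon as $\sigma$ has a bounded inverse. It also holds for inertial systems, where the noise acts on the velocity only. Some such hypothesis is needed: for $\sigma=0$ the scheme is Euler's method, whose error can be of order one at a time of order $\ell$.

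Vanishing noise, as in [4], is allowed. For $\sigma=(1+t)^{-r}I$, the theorem applies as long as $T^{1+2r}=o(h^{-1}\ell^{-2})$.

The distance $h\ell$ is the best possible, for the same reason as for random walks [2].

**Proposition 1.** *Assume (H1), that $\eta$ is bounded, and that $\sigma(0,x_0)\neq0$. There is $c>0$ such that $\pi_N(ch\ell)\to1$ as $h\to0$, uniformly in $N\geqslant1/h$.*

We now prepare the proof of Theorem 1. For $p\geqslant2$ and random vectors with $\mathbb E[W|V]=0$, one has

$$\|V+W\|_p^2\leqslant\|V\|_p^2+(p-1)\|W\|_p^2,\tag{5}$$

see [18]. Indeed, $s\mapsto\|V+sW\|_p^2$ has zero derivative at $0$, and its second derivative is at most $2(p-1)\|W\|_p^2$ by Hölder's inequality. Itô's formula gives the continuous analogue. With Doob's inequality, martingale differences $d_k$ and adapted integrands $S_t$ therefore satisfy

$$\Big\|\max_n\Big|\sum_{k<n}d_k\Big|\Big\|_p^2\leqslant Cp\sum_k\|d_k\|_p^2,\qquad\Big\|\sup_t\Big|\int_0^tS\,dB\Big|\Big\|_p^2\leqslant Cp\int\|S_t\|_p^2\,dt.\tag{6}$$

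Cut time into blocks of $M=\lceil1/h\rceil$ steps. Set $\tau=Mh\in[1,2]$ and $s_j=j\tau$.

**Proposition 2.** *Assume (H1) and (H2). For every $j\geqslant0$ and $\bar x\in h\mathbb Z^m$, there is a coupling of $(\omega_n)_{jM\leqslant n<(j+1)M}$ with the Brownian increments on $[s_j,s_{j+1}]$ with the following property. Let the scheme $X$ and the solution $U$ of the SDE start at time $s_j$ from the same point $x$, with $|x-\bar x|\leqslant h\sqrt m$. Then for all $p\geqslant2$,*

$$\Big\|\max_{jM\leqslant n\leqslant(j+1)M}|X_n-U_{t_n}|\Big\|_p\leqslant Ch(p+\ell).$$

Both propositions are proved in Appendix A.

**The restarted diffusion.** Let $\mathcal G_j$ be generated by $(\omega_n)_{n<jM}$ and $(B_t)_{t\leqslant s_j}$. Given $\mathcal G_j$, draw the next block from Proposition 2, with $\bar x$ a lattice point nearest to $X_{jM}$. Only countably many couplings are used, so the construction is measurable.

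The marginals of a block do not depend on $\mathcal G_j$. Hence the $\omega_n$ are independent with the prescribed law, and $B$ is a Brownian motion for the filtration

$$\mathcal F_t=\mathcal G_j\vee\sigma(B_s,\ s\leqslant t),\qquad s_j\leqslant t<s_{j+1}.$$

On $[s_j,s_{j+1})$, let $U$ solve (4) from $U_{s_j}=X_{jM}$. The process $U$ is adapted, and its jumps satisfy

$$J_j=X_{(j+1)M}-U_{s_{j+1}-},\qquad\|J_j\|_p\leqslant Ch(p+\ell).\tag{7}$$

**The controlled diffusion.** For an adapted control $u$, define

$$d\widehat Y_t=\big(\Phi(t,\widehat Y_t)+u_t\big)dt+\sqrt h\,\sigma(t,\widehat Y_t)\,dB_t,\qquad\widehat Y_0=x_0.$$

Our controls will be locally Lipschitz in $\widehat Y_t$ with linear growth, so this equation is well posed block by block. The gap $Z=U-\widehat Y$ starts from $0$ and jumps by $J_j$ at time $s_{j+1}$. Inside a block,

$$dZ_t=\big(\Phi(t,U_t)-\Phi(t,\widehat Y_t)-u_t\big)dt+\sqrt h\,S_t\,dB_t,\qquad|S_t|\leqslant K|Z_t|.\tag{8}$$

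**Lemma 1 (Removing the control).** *Let $\vartheta$ be a stopping time of the canonical filtration on continuous paths. Let $\zeta$ be an $(\mathcal F_t)$-stopping time such that $|Z_t|\leqslant\varepsilon$ for $t<\zeta$, and set $\theta=T\wedge\zeta\wedge\vartheta(\widehat Y)$. Assume that $u_t=\sqrt h\,\sigma(t,\widehat Y_t)a_t$ for $t<\theta$, where $a$ is progressively measurable and $\int_0^\theta|a_t|^2dt\leqslant b$ for a constant $b$. Then*

$$\pi_N(2\varepsilon)\leqslant\sqrt b+\mathbb P(\vartheta(Y)\leqslant T)+\mathbb P(\zeta\leqslant T)+\mathbb P\Big(\max_{n\leqslant N}|X_n-U_{t_n}|>\varepsilon\Big).$$

*Proof.* Let $\widetilde Y$ solve (4) with $B$ replaced by $\widetilde B_t=B_t+\int_0^{t\wedge\theta}a_s\,ds$. By pathwise uniqueness, $\widetilde Y=\widehat Y$ on $[0,\theta]$.

Let $\widetilde{\mathbb P}$ have density $\exp(-\int_0^\theta a\cdot dB-\frac12\int_0^\theta|a|^2dt)$. By Girsanov's theorem, $\widetilde B$ is a Brownian motion under $\widetilde{\mathbb P}$, so that under $\widetilde{\mathbb P}$ the process $\widetilde Y$ has the law of $Y$. The relative entropy of $\mathbb P$ with respect to $\widetilde{\mathbb P}$ is at most $b/2$. By Pinsker's inequality and a maximal coupling, an extension of the probability space carries a process $Y$ with the law of the solution of (4) and with $\mathbb P(Y\neq\widetilde Y)\leqslant\sqrt b$.

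Suppose that $Y=\widetilde Y$, $\zeta>T$ and $\vartheta(Y)>T$. If we had $\vartheta(\widehat Y)\leqslant T$, the paths $Y$ and $\widehat Y$ would agree up to time $\vartheta(\widehat Y)$. This would force $\vartheta(Y)=\vartheta(\widehat Y)\leqslant T$, a contradiction. Hence $\theta=T$, and $|U-Y|\leqslant\varepsilon$ on $[0,T]$. □

**Lemma 2 (Size of the gap).** *Assume that, for a fixed positive definite matrix $Q$ and a fixed $\mu>0$,*

$$\langle QZ_t,\Phi(t,U_t)-\Phi(t,\widehat Y_t)-u_t\rangle\leqslant-\mu\langle QZ_t,Z_t\rangle\quad\text{for all }t.$$

*There are $c_1,C_1>0$ such that, for $\ell\leqslant p\leqslant c_1/h$ and all $T>0$,*

$$\mathbb P\Big(\sup_{t\leqslant T}|Z_t|\geqslant C_1hp\Big)+\mathbb P\Big(\max_{t_n\leqslant T}|X_n-U_{t_n}|\geqslant C_1hp\Big)\leqslant2(T+1)e^{-p}.$$

*Proof.* Let $V_t=\langle QZ_t,Z_t\rangle^{p/2}$. By (8) and Itô's formula, its drift inside a block is at most $(-\mu p+Cp^2h)V_t\leqslant-\mu pV_t/2$. So $e^{\mu pt/2}V_t$ is a nonnegative supermartingale on each block. By (7), the numbers $z_j=(\mathbb EV_{s_j})^{1/p}$ satisfy

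$$z_{j+1}\leqslant e^{-\mu/2}z_j+Chp,$$

whence $z_j\leqslant Chp$ for all $j$. On each block, apply the maximal inequality to $V$, and Markov's inequality to the estimate of Proposition 2. For $C_1$ large, both probabilities are at most $e^{-p}$. At most $T+1$ blocks meet $[0,T]$. □

*Proof of Theorem 1.* Since $g\geqslant1$, we may assume that $T\leqslant1/h$. Choose

$$u_t=\Phi(t,U_t)-\Phi(t,\widehat Y_t)+AZ_t.$$

The drift of $Z$ is then $-AZ$. Lemma 2 applies with the positive definite solution $Q$ of $A^\top Q+QA=I$.

Take $p=3\ell$ and $\varepsilon=C_1hp$. Let $\zeta=\inf\{t:|Z_t|\geqslant\varepsilon\}$, and let $\vartheta$ be the exit time from $D$. For $t<\theta$, let $a_t$ be the solution of least norm of $u_t=\sqrt h\,\sigma(t,\widehat Y_t)a_t$. By (H3) it exists and $|a_t|\leqslant g(t)\varepsilon/\sqrt h$. So Lemma 1 applies with

$$b=\frac{\varepsilon^2}{h}\int_0^Tg^2\,dt=Ch\ell^2\int_0^Tg^2\,dt.$$

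Its last two terms add up to at most $4h^2$, which is smaller than $\sqrt b$. □

## 3 Horizons for the stochastic gradient and Nesterov schemes

In this section we use the following hypothesis.

**(F)** The function $F=\mathbb E[f(\cdot,\omega)]$ is coercive on $\mathbb R^d$. On every ball, $\nabla f(\cdot,\omega)$ is bounded and Lipschitz, uniformly in $\omega$. The matrix $\Sigma(x)$ is invertible for every $x$.

Finite sums with a fixed batch size are allowed. We put $\xi=\nabla F-\nabla f$. If a solution of an SDE explodes, it is counted as infinitely far from the scheme.

### 3.1 Horizon of the stochastic gradient scheme

Here $\pi_N$ refers to (1) and (2).

**Localization.** Given a bounded open set $D\ni x_0$, choose a closed ball containing its $1$-neighborhood. Multiply $F$ by a smooth compactly supported function equal to $1$ on this ball, and compose $\xi(\cdot,\omega)$ with the projection onto the ball. The modified system satisfies (H1), (H2) and (H3) on the whole space, with $\sigma=\Sigma^{1/2}$, $\rho_n=0$, $A=I$ and $g$ constant.

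The original and modified processes coincide until they leave the ball. For $\varepsilon\leqslant1$, it therefore suffices to bound $\pi_N(\varepsilon)$ for the modified system and to add $\mathbb P(Y\text{ leaves }D\text{ during }[0,T])$.

#### 3.1.1 Functions with a Lipschitz gradient

**Theorem 2.** *Under (F), for every $N\geqslant1$,*

$$\pi_N(Ch\ell)\leqslant Ch\ell\sqrt N.$$

*Coercivity can be dropped if $\nabla f$, its Lipschitz constant and $\Sigma^{-1}$ are bounded on $\mathbb R^d$.*

*Proof.* The second statement is a case of Theorem 1. For the first, localize with $D=\{F<F(x_0)+1\}$. Until the exit from $D$, Itô's formula bounds $F(Y_t)-F(x_0)$ by $Cht$ plus a martingale of variance at most $Cht$. By Doob's inequality, the exit probability is at most $ChT=Ch^2N$. This is at most $Ch\sqrt N$ in the only relevant case, $h^2N\leqslant1$. □

The exponent $2$ of this horizon cannot be increased.

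**Theorem 3.** *There are a function $F\in\mathcal C^\infty(\mathbb R^2)$ with bounded derivatives of all positive orders, a starting point, and a bounded additive noise with invertible covariance, all independent of $h$, such that*

$$\liminf_{h\to0}\pi_N(1/4)\geqslant\frac12\qquad\text{whenever}\quad\frac{h^2N}{\ell}\to+\infty.$$

The proof is in Appendix B. The graph of $F$ is a Galton board, that is, an infinite slope carrying a sequence of ridges. The SDE falls on either side of a ridge with equal probability. Because its noise is skewed, the scheme prefers one side by an amount of order $\sqrt h$. This becomes visible after $1/h$ ridges.

#### 3.1.2 Coercive functions of class $\mathcal C^3$

The function of Theorem 3 is not bounded below. On a smooth coercive function, each passage through a region of negative curvature lowers $F$, and only the noise can raise it again. This gives a longer horizon.

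**(R)** $F$ is of class $\mathcal C^3$, and some level $F_1>F(x_0)$ is not a critical value of $F$.

By Sard's theorem, every $\mathcal C^\infty$ function satisfies (R).

**Theorem 4.** *Assume (F) and (R). For $N\geqslant h^{-2}$ and $h^{1/4}\ell\leqslant\kappa\leqslant1$,*

$$\pi_N\big(Ch\ell^{3/2}\kappa^{-1/2}\big)\leqslant C\ell\,(\kappa h^2N)^{1/3}.$$

*In particular, $\pi_N(Ch^2\sqrt N\,\ell^{7/2})\to0$ uniformly for $h^{-2}\leqslant N\leqslant h^{-9/4}\ell^{-5}$.*

The second statement is the case $\kappa=(h^2N\ell^4)^{-1}$. In this range the distance is $O(h^{7/8}\ell)$, far below the size $\sqrt h$ of the fluctuations. The range contains the scale $N\asymp h^{-2}$ on which the noise moves the iterates along a manifold of minimizers [17]. The theorem covers that motion together with the nonconvex phase before it, and it assumes nothing about the structure of the critical set.

Until the end of Section 3.1 we localize with $D=\{F<F_1\}$. We may thus assume that $F$, its first three derivatives and $\sigma^{-1}$ are bounded by $K$. Let $\lambda_{\min}(x)$ be the smallest eigenvalue of $\nabla^2F(x)$, and let $\lambda(x)=\max(0,-\lambda_{\min}(x))$. We need three lemmas, the first of which is classical.

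**Lemma 3.** *Let $O$ be a bounded open set such that $F=F_O$ and $\nabla F\neq0$ on $\partial O$, and $F<F_O$ in $O$, for some constant $F_O$. Let $O'\subset O$ be compact. There is $c>0$ such that, starting from any point of $O'$, the process $Y$ leaves $O$ before time $e^{c/h}$ with probability at most $e^{-c/h}$.*

*Proof.* Choose $\delta>0$ such that $F\leqslant F_O-2\delta$ on $O'$ and $\nabla F\ne0$ on the shell $\overline O\cap\{F\geqslant F_O-\delta\}$. The generator of $Y$ maps $V=e^{\gamma(F-F_O)/h}$ to

$$\frac\gamma hV\Big(-|\nabla F|^2+\frac\gamma2\langle\Sigma\nabla F,\nabla F\rangle+\frac h2\operatorname{Tr}(\Sigma\nabla^2F)\Big).$$

For a small fixed $\gamma>0$, this is nonpositive on the shell and at most $Ce^{-\gamma\delta/h}$ in the rest of $O$. Since $V=1$ on $\partial O$, the probability of an exit before time $t$ is at most $(1+Ct)e^{-\gamma\delta/h}$. □

The next lemma bounds the time spent in regions of negative curvature. The idea of comparing two nearby trajectories comes from the analysis of saddle points by Jin et al. [9].

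**Lemma 4.** *For any starting point, any $T>0$ and any $s\in[h^{1/4}\ell,K]$,*

$$\mathbb E\int_0^T|\nabla F(Y_t)|^2dt\leqslant C(1+hT),\qquad\mathbb E\int_0^T\mathbf 1_{\lambda(Y_t)\geqslant s}\,dt\leqslant C\,\frac{\ell^4}{s^4}\,(1+hT).$$

*Proof.* The first bound follows from Itô's formula for $F(Y_t)$. For the second, set $L=2\ell/s\in[1,2h^{-1/4}]$. We claim that

$$\mathbb E_x\int_0^L|\nabla F(Y_t)|^2dt\geqslant cL^{-3}\qquad\text{if }\lambda(x)\geqslant s.\tag{9}$$

Given (9), the Markov property yields $\mathbb P(\lambda(Y_t)\geqslant s)\leqslant CL^3\,\mathbb E\int_t^{t+L}|\nabla F(Y_r)|^2dr$. Integrating in $t$ and using the first bound concludes the proof.

To prove (9), let $H=\nabla^2F(x)$ and $\mu=\lambda(x)$, and let $v$ be a unit vector with $Hv=-\mu v$. Set $r=c_0/L$, where $c_0\leqslant1$ is chosen below. Let $Y'$ solve (2) from $x$, with the same Brownian motion as $Y$ and the additional drift $hv\mathbf 1_{t\leqslant1}$. As in Lemma 1, the laws of $Y$ and $Y'$ are within $C\sqrt h$ in total variation.

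Let $\theta$ be the minimum of $L$ and of the first time at which $Y$ or $Y'$ is at distance $r$ from $x$. Up to time $\theta$, the process $W_t=h^{-1}e^{-\mu t}(Y'_t-Y_t)$ satisfies

$$dW_t=\big(-(H+\mu I)W_t+E_tW_t+e^{-\mu t}v\mathbf 1_{t\leqslant1}\big)dt+\sqrt h\,S'_t\,dB_t,$$

with $|E_t|\leqslant Kr$ and $|S'_t|\leqslant K|W_t|$. The matrix $H+\mu I$ is positive semidefinite, and $(r+h)L\leqslant2$. Itô's formula and Grönwall's lemma thus give $\mathbb E|W_{t\wedge\theta}|^2\leqslant C$, with $C$ independent of $c_0$. Since $(H+\mu I)v=0$, it follows that

$$\mathbb E\Big|\langle v,W_\theta\rangle-\int_0^{1\wedge\theta}e^{-\mu t}dt\Big|\leqslant C\big(c_0+\sqrt{hL}\big).$$

On the event $\{\theta=L\}$, the integral is at least $e^{-K}$, whereas $|W_L|\leqslant2h^{-1}e^{-2\ell}=2h$. For $c_0$ small, this event has probability at most $1/10$. By the total variation bound, $Y$ then reaches distance $r$ from $x$ before time $L$ with probability at least $2/5$.

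The martingale part of $Y$ exceeds $r/2$ on $[0,L]$ with probability at most $ChL/r^2=O(h^{1/4})$. Hence $\int_0^L|\nabla F(Y_t)|dt\geqslant r/2$ with probability at least $1/3$. The Cauchy–Schwarz inequality gives (9). □

**Lemma 5.** *The mean jump $\bar J_j=\mathbb E[J_j|\mathcal G_j]$ satisfies $|\bar J_j|\leqslant Ch\ell\,\big(|\nabla F(X_{jM})|+\sqrt h\big)$.*

*Proof.* Condition on $\mathcal G_j$, and put $x=X_{jM}$ and $\gamma=|\nabla F(x)|+\sqrt h$. By Grönwall's lemma, $\|X_n-x\|_2+\|U_t-x\|_2\leqslant C\gamma$ on the block. Let $\delta_n=\mathbb E[X_n-U_{t_n}]$, with the left limit of $U$ at the end of the block. Then

$$\delta_{n+1}=\delta_n-h\,\mathbb E[\nabla F(X_n)-\nabla F(U_{t_n})]+\int_{t_n}^{t_{n+1}}\mathbb E[\nabla F(U_t)-\nabla F(U_{t_n})]\,dt.$$

By Taylor's formula and Proposition 2 with $p=2$, the first expectation is $\nabla^2F(x)\delta_n+O(\gamma h\ell)$. The second is $\mathbb E[\nabla^2F(U_{t_n})(U_t-U_{t_n})]+O(h^2)$. This is $O(\gamma h)$, because the stochastic integral in $U_t-U_{t_n}$ is conditionally centered. Thus $|\delta_{n+1}|\leqslant(1+Kh)|\delta_n|+C\gamma h^2\ell$, with $\delta_{jM}=0$, and the result follows. □

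*Proof of Theorem 4.* We may assume that $\kappa h^2N\leqslant1$, so that $h^{-1}\leqslant T\leqslant h^{-5/4}$. By Lemma 3, the probability of leaving $D$ is at most $h$.

*Step 1: a weaker control.* On block $j$, set

$$A_j=\nabla^2F(\widehat Y_{s_j})+\big(\lambda(\widehat Y_{s_j})+\kappa\big)I.$$

This matrix is $\mathcal G_j$-measurable and satisfies $\kappa I\preceq A_j\preceq CI$. Choose

$$u_t=\nabla F(\widehat Y_t)-\nabla F(U_t)+A_jZ_t+\tau^{-1}e^{(s_{j+1}-t)A_j}\bar J_j.$$

Solving (8) on the block gives

$$Z_t=e^{-(t-s_j)A_j}\Big(Z_{s_j}-\frac{t-s_j}\tau e^{\tau A_j}\bar J_j+\sqrt h\int_{s_j}^te^{(r-s_j)A_j}S_r\,dB_r\Big).\tag{10}$$

*Step 2: size of the gap.* Let $p=3\ell$ and $z_j=\|Z_{s_j}\|_p$. Let $z_j^*$ be the $L^p$ norm of the supremum of $|Z|$ on $[s_j,s_{j+1})$. It is finite because $\sigma$ is bounded. By (6), (7) and (10),

$$z_j^*\leqslant C(z_j+h\ell)+C\sqrt{ph}\,z_j^*,\qquad\text{hence}\qquad z_j^*\leqslant C(z_j+h\ell).$$

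At the end of the block,

$$Z_{s_{j+1}}=e^{-\tau A_j}Z_{s_j}+\Big(J_j-\bar J_j+\sqrt h\int_{s_j}^{s_{j+1}}e^{-(s_{j+1}-r)A_j}S_r\,dB_r\Big).$$

The term in parentheses is centered given $\mathcal G_j$. So (5) yields

$$z_{j+1}^2\leqslant(e^{-2\kappa}+Ch\ell^2)z_j^2+Ch^2\ell^3\leqslant(1-\kappa/2)z_j^2+Ch^2\ell^3.$$

Therefore $z_j^*\leqslant Ch\ell^{3/2}\kappa^{-1/2}$ for all $j$. Let $\varepsilon$ be a large constant multiple of this bound, and let $\zeta=\inf\{t:|Z_t|\geqslant\varepsilon\}$. By Markov's inequality and Proposition 2, the last two terms in Lemma 1 add up to at most $2(T+1)e^{-p}\leqslant h$.

*Step 3: cost of the control.* For a continuous path $y$ and $t\in[s_j,s_{j+1})$, let

$$\Gamma_t(y)=\kappa+\lambda(y_t)+|\nabla F(y_t)|+|y_t-y_{s_j}|.$$

Taylor's formula gives

$$|\nabla F(\widehat Y_t)-\nabla F(U_t)+\nabla^2F(\widehat Y_{s_j})Z_t|\leqslant K\big(|\widehat Y_t-\widehat Y_{s_j}|+|Z_t|\big)|Z_t|.$$

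The functions $\lambda$ and $\nabla F$ are Lipschitz, and $h\ell\leqslant\varepsilon\leqslant\sqrt h\leqslant\kappa$. With Lemma 5, we obtain $|u_t|\leqslant C\varepsilon\,\Gamma_t(\widehat Y)$ for $t<\zeta$.

We now estimate $\Gamma$ along the uncontrolled solution $Y$. By the first bound of Lemma 4 and equation (2), the last two terms of $\Gamma$ contribute at most $ChT$ to $\mathbb E\int_0^T\Gamma_t(Y)^2dt$. Next, $\lambda^2\leqslant\kappa^2+\int_\kappa^\infty2s\mathbf 1_{\lambda\geqslant s}\,ds$. The second bound of Lemma 4 then gives

$$\mathbb E\int_0^T\Gamma_t(Y)^2dt\leqslant CT\big(\kappa^2+h\ell^4\kappa^{-2}\big)\leqslant C\kappa^2T.$$

Let $\delta=\ell(\kappa hT)^{1/3}$, and let $\vartheta(y)$ be the first time at which $\int_0^t\Gamma_r(y)^2dr$ reaches $\kappa^2T/\delta$. Then $\mathbb P(\vartheta(Y)\leqslant T)\leqslant C\delta$. Lemma 1 applies with

$$b=\frac{C\varepsilon^2\kappa^2T}{h\delta}=C\delta^2,$$

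and gives $\pi_N(2\varepsilon)\leqslant C\delta$. □

#### 3.1.3 Functions with strict saddle points

**Theorem 5.** *Assume (F) and (R), and that $\lambda_{\min}\neq0$ at every critical point in $\{F<F_1\}$. There is $c>0$ such that, for $h^{-1}\leqslant N\leqslant e^{c/h}$,*

$$\pi_N(Ch\ln N)\leqslant C\sqrt h\,\ell^{7/2}.$$

The hypothesis holds for every Morse function. The starting point is arbitrary, and may be a saddle point or lie on its stable manifold. In particular, the SDE predicts the probability with which the algorithm selects each local minimizer, up to $O(\sqrt h\,\ell^{7/2})$.

*Proof.* The set of critical points in $D$ is compact, so $|\lambda_{\min}|\geqslant3\mu$ on it for some $\mu>0$. The critical points with $\lambda_{\min}>0$ form a compact set of isolated points, hence a finite set $\{x_i^*\}$.

Let $O_i$ be the connected component of $x_i^*$ in $\{F<F(x_i^*)+\delta\}$. Take $\delta$ so small that $O_i$ satisfies the hypotheses of Lemma 3 and $\lambda_{\min}\geqslant2\mu$ on $O_i$. Let $O_i'\subset O_i$ be a compact neighborhood of $x_i^*$. By compactness, every point of $D\setminus\bigcup O'_i$ satisfies $|\nabla F|\geqslant c$ or $\lambda\geqslant\mu$.

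Let $S$ be the first time at which $Y$ is in $\bigcup O_i'$ or outside $D$. By Lemma 4, $\mathbb E[S\wedge h^{-1}]\leqslant C\ell^4$ from every starting point, so that $\mathbb P(S>2C\ell^4)\leqslant1/2$. Iterating with the Markov property gives $\mathbb P(S>T_0)\leqslant h$ for some $T_0\leqslant C\ell^5$. Define

$$\vartheta(y)=\inf\Big\{t\geqslant T_0:\ y_t\notin\bigcup O_i\Big\}.$$

Lemma 3, applied to $D$ and to the sets $O_i$, shows that $\mathbb P(\vartheta(Y)\leqslant T)\leqslant2h$ if the constant $c$ of the theorem is small. It also bounds the probability of leaving $D$ by $h$.

Choose the control $u_t=k(\widehat Y_t,Z_t)Z_t$, where

$$k(y,z)=\min\Big\{K+\mu,\ \big(\mu+K|z|-\lambda_{\min}(y)\big)_+\Big\}.$$

Since $\langle z,\nabla F(y+z)-\nabla F(y)\rangle\geqslant\max\{-K,\lambda_{\min}(y)-K|z|\}\,|z|^2$, Lemma 2 applies with $Q=I$.

Let $\varepsilon=3C_1h\ln N$, which is at most $\min(1/2,\mu/K)$ if $c$ is small. Let $\zeta$ be the first time at which either $|Z_t|\geqslant\varepsilon$, or $t\leqslant T_0$ and $|Z_t|\geqslant3C_1h\ell$. Lemma 2, used with $p=3\ln N$ and with $p=3\ell$, bounds the sum of the last two terms of Lemma 1 by $h$.

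The control vanishes for $T_0\leqslant t<\theta$, because then $\lambda_{\min}(\widehat Y_t)\geqslant2\mu$ and $K|Z_t|\leqslant\mu$. Lemma 1 therefore applies with $b=Ch\ell^2T_0\leqslant Ch\ell^7$. □

### 3.2 Horizon of the Nesterov scheme

We keep the letter $h$ for the time step, so that the gradient step is $h^2$:

$$y_n=x_n+\beta_n(x_n-x_{n-1}),\qquad x_{n+1}=y_n-h^2\nabla f(y_n,\omega_n).\tag{11}$$

As in [4], the origin of time is shifted by some $t_*>0$ to avoid the singularity of the friction. We assume that $\beta_n\in[0,1]$ and that, for some $\alpha\geqslant0$,

$$\beta_n=1-\frac{\alpha h}{t_*+t_n}+O(h^2)\quad\text{uniformly in }n.$$

This holds for the usual choice $\beta_n=\frac{k-1}{k+\alpha-1}$ with $k=n+\lceil t_*/h\rceil$.

Let $v_n=(x_n-x_{n-1})/h$ and $X_n=(x_n,v_n)$, with $(x_0,v_0)$ fixed. We compare $X$ with the solution $Y=(Y^1,Y^2)$ of

$$dY^1_t=Y^2_t\,dt,\qquad dY^2_t=-\Big(\frac\alpha{t_*+t}Y^2_t+\nabla F(Y^1_t)\Big)dt+\sqrt h\,\Sigma(Y^1_t)^{1/2}dB_t.\tag{12}$$

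This is the inertial SDE of [4], with the covariance of the sampled gradient in place of their scalar noise level.

**Theorem 6.** *Under (F), the scheme (11) and the equation (12) satisfy, for every $N\geqslant1$,*

$$\pi_N(Ch\ell)\leqslant Ch\ell\sqrt N.$$

*Conversely, let $f(x,\omega)=x^2/2-\omega x$ on $\mathbb R$, with $\omega=\pm1$ equally likely, and let $x_0=v_0=0$. If $h^2N\to+\infty$, then $\pi_N(R)\to1$ for every fixed $R>0$.*

Thus, unlike the gradient scheme, the Nesterov scheme leaves its SDE after $h^{-2}$ iterations even on a quadratic function. The cause is the small Hessian damping identified in [20], which (12) omits.

*Proof.* The scheme reads

$$v_{n+1}=\beta_nv_n-h\nabla f(x_n+h\beta_nv_n,\omega_n),\qquad x_{n+1}=x_n+hv_{n+1}.$$

On every ball this has the form (3), with the drift and diffusion of (12), with $\eta=\Sigma^{-1/2}\xi$, and with $\rho_n$ bounded. In particular, the shift of the point at which the gradient is evaluated is absorbed in $\rho_n$.

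Let $E(x,v)=F(x)+|v|^2/2$ and $D=\{E<E(x_0,v_0)+1\}$. Localize by composing $\Phi,\sigma,\eta,\rho_n$ with the projection onto a ball containing the $1$-neighborhood of $D$. Then (H1) and (H2) hold.

For (H3), take $A(z_1,z_2)=(-z_2,\ z_1+2z_2)$, whose only eigenvalue is $1$. For $y\in D$ and $|z|\leqslant1$, the position component of $\Phi(t,y+z)-\Phi(t,y)+Az$ is $z_2-z_2=0$, and its velocity component is $O(|z|)$. Since $\Sigma^{-1}$ is bounded on $D$, (H3) holds with $g$ constant.

In $D$, the drift of $E(Y_t)$ is at most $Ch$, and its quadratic variation grows at rate at most $Ch$. As in Theorem 2, the exit probability is at most $ChT$. Theorem 1 gives the first statement.

For the second, put $w=\beta_nv_n$ and $y=x_n+hw$. A direct expansion gives

$$\mathbb E\big[|X_{n+1}|^2\,\big|\,X_n\big]=x_n^2+(1-h^2)w^2-h^2(1-h^2)y^2+h^2+h^4.$$

Since $x_n^2\leqslant2y^2+2h^2w^2$ and $|w|\leqslant|v_n|$, the right-hand side is at most $(1-h^2/3)|X_n|^2+2h^2$. Hence $\mathbb E|X_n|^2\leqslant6$ for all $n$.

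On the other hand, $\psi(t)=\mathbb E|Y_t|^2$ satisfies $\psi'\geqslant h-2\alpha\psi/(t_*+t)$. Therefore $\psi(T)\geqslant hT/(2\alpha+1)\to+\infty$. As $Y_T$ is a centered Gaussian vector, $|Y_T|\to+\infty$ in probability. So $|X_N-Y_T|\to+\infty$ in probability, uniformly over the couplings. □

## 4 Conclusion

For nondegenerate noise, instability of the dynamics does not prevent the SDE from describing whole trajectories of the algorithm. The description is valid for $h^{-2}$ iterations, up to logarithms, and in general for no longer. Within this horizon, the probability of any event for the scheme is at most the probability of its $Ch\ell$-neighborhood for the SDE, plus a vanishing term.

Three questions remain. We do not know the optimal power of $\ell$ in the horizon. We do not claim that the exponent $9/4$ of Theorem 4 is sharp. Finally, our constants depend on the dimension and on $\Sigma^{-1}$, so problems whose noise vanishes at the minimizers are not covered.

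## A Proofs of Propositions 1 and 2

We use the following result of Zaitsev [23], in the form given in [24, Theorem 2].

**Lemma 6 (Zaitsev).** *Let $\eta_0,\dots,\eta_{M-1}$, with $M\geqslant3$, be independent centered vectors of $\mathbb R^q$ with identity covariance. Let $\Lambda\geqslant1$. Assume that each function $\varphi_k(z)=\ln\mathbb E\,e^{\langle z,\eta_k\rangle}$ is analytic on $\{z\in\mathbb C^q:|z|<1/\Lambda\}$, and that $|\partial_u\partial_v^2\varphi_k|\leqslant\Lambda|u||v|^2$ on this ball for all $u,v\in\mathbb R^q$. Then the $\eta_k$ can be coupled with independent standard Gaussian vectors $G_k$ so that*

$$\Delta=\max_{n\leqslant M}\Big|\sum_{k<n}(\eta_k-G_k)\Big|\qquad\text{satisfies}\qquad\mathbb E\,e^{c\Delta}\leqslant M^C,$$

*where $c,C$ depend only on $q$ and $\Lambda$.*

In particular, $\|\Delta\|_p\leqslant C(p+\ln M)$. Under (H2), we have $|\mathbb E\,e^{\langle z,\eta\rangle}-1|\leqslant1/2$ on a complex ball whose radius depends only on $K$. Cauchy's inequalities then give the hypothesis of Lemma 6, with $\Lambda$ independent of $(t,x)$.

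**Proof of Proposition 2.** The hypotheses are invariant under time shifts, so we take $j=0$. Define the deterministic sequence

$$w_0=\bar x,\qquad w_{k+1}=w_k+h\Phi(t_k,w_k).$$

The vectors $\eta_k=\eta(t_k,w_k,\omega_k)$ are independent. Couple them with Gaussian vectors $G_k$ by Lemma 6. Using conditional distributions, extend this to a coupling of the $\omega_k$ with a Brownian motion such that $B_{t_{k+1}}-B_{t_k}=\sqrt h\,G_k$.

By (H2), the martingale $h\sum_{k<n}\xi(t_k,X_k,\omega_k)$ has conditionally sub-Gaussian increments with variance proxy $Ch^2$. Its maximum over $n\leqslant M$ thus has $L^p$ norm at most $C\sqrt{ph}$. By (6), the same holds for the martingale part of $U$. Grönwall's lemma gives, for $t\in[t_k,t_{k+1}]$ and $k<M$,

$$\|X_k-w_k\|_p+\|U_t-w_k\|_p\leqslant C\sqrt{ph},\qquad\|U_t-U_{t_k}\|_p\leqslant Ch\sqrt p.\tag{13}$$

Now write

$$X_n-U_{t_n}=h\sum_{k<n}\big(\Phi(t_k,X_k)-\Phi(t_k,U_{t_k})\big)+R^1_n+R^2_n+R^3_n+R^4_n,$$

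where

$$\begin{aligned}
R^1_n&=h\sum_{k<n}\big(\xi(t_k,X_k,\omega_k)-\xi(t_k,w_k,\omega_k)\big),\\
R^2_n&=h\sum_{k<n}\sigma(t_k,w_k)(\eta_k-G_k),\\
R^3_n&=\sqrt h\sum_{k<n}\int_{t_k}^{t_{k+1}}\big(\sigma(t_k,w_k)-\sigma(t,U_t)\big)dB_t,\\
R^4_n&=\sum_{k<n}\int_{t_k}^{t_{k+1}}\big(\Phi(t_k,U_{t_k})-\Phi(t,U_t)\big)dt+h^2\sum_{k<n}\rho_k.
\end{aligned}$$

The process $R^1$ is a martingale for the filtration of the $\omega_k$ alone, and $R^3$ is one for the filtration of $B$ alone. Their laws do not depend on the coupling. By (6) and (13), their maxima have $L^p$ norm at most $Cph$.

By (13), the maximum of $R^4$ has $L^p$ norm at most $Ch\sqrt p$.

The sequence $\sigma(t_k,w_k)$, $k\leqslant M$, is bounded and has total variation at most $C$. Summation by parts gives $\max_n|R^2_n|\leqslant Ch\Delta$.

The discrete Grönwall lemma, applied pathwise on $[0,\tau]$, concludes the proof. □

**Proof of Proposition 1.** Choose a unit vector $v$ with $\sigma(0,x_0)^\top v\neq0$. The martingale part of $\langle v,Y_t\rangle$ can be written $W(\Theta_t)$, where $W$ is a Brownian motion and $\Theta$ is the quadratic variation. With probability tending to one, $Y$ stays close to $x_0$ on $[0,\sqrt h]$. Then $\Theta'_t\geqslant c_0h$ on this interval, for a fixed $c_0>0$.

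Let $k=\lceil\delta\ell\rceil$ with $\delta>0$ fixed. The interval $[0,c_0h^{3/2}]$ contains $\lfloor h^{-1/2}/k\rfloor$ consecutive intervals of length $c_0h^2k$. On each of them, independently, $W$ increases by at least $h\sqrt{c_0k\ell/2}$ with probability at least $ch^{1/4}\ell^{-1/2}$. So with probability tending to one, this happens on one of them. The corresponding interval of values of $t$ has length at most $kh$.

With probability tending to one, the oscillation of $Y$ over each of the first $M$ steps is at most $Ch\sqrt\ell$. Hence there are two grid times, at most $k+2$ steps apart, between which $Y$ moves by at least

$$c\sqrt\delta\,h\ell-Ch(k+\sqrt\ell).$$

Between the same times, the scheme moves by at most $Ch(k+2)$. The constants do not depend on $\delta$. For $\delta$ small, the two displacements differ by at least $c'h\ell$, whatever the coupling. □

## B Proof of Theorem 3

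**The function.** Let $W$ be smooth and even, with $W(y)=y^2/2$ on $[-1,1]$, with $1\leqslant W'\leqslant2$ on $[1,+\infty)$, and with $W'$ eventually constant. Let $\chi$ be smooth, even and supported in $[-2,2]$, with $0\leqslant\chi\leqslant4$ and $\chi(y)=y^2$ on $[-1,1]$.

Cut $[0,+\infty)$ into consecutive cells numbered $k=1,2,\dots$, and define a smooth function $a:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$. Cell $k$ consists, in this order, of:

- a *valley* of length $5\ln(k+1)$, on which $a=0$;
- a rising transition of length $20$;
- a *ridge* of length $5\ln(k+1)$, on which $a=1$;
- a falling transition of length $20$.

The transitions have the same shape in every cell, and $|a'|\leqslant1/16$. Set

$$F(x,y)=-x+W(y)-a(x)\chi(y).$$

The noise has two independent coordinates $\xi',\xi$ with the same law. This law is centered, has a $\mathcal C^1$ density supported in $[-1/8,1/8]$, and has a negative third moment. The scheme starts from $(0,0)$ and reads

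$$\begin{aligned}x_{n+1}&=x_n+h\big(1+a'(x_n)\chi(y_n)+\xi'_n\big),\\ y_{n+1}&=y_n+h\big(-W'(y_n)+a(x_n)\chi'(y_n)+\xi_n\big).\end{aligned}$$

For $|y_n|\leqslant1$, the second equation is $y_{n+1}=(1+h(2a(x_n)-1))y_n+h\xi_n$. The following facts hold for every realization of the noise:

1. $h/2\leqslant x_{n+1}-x_n\leqslant3h/2$ and $|y_n|\leqslant3$.
2. In a valley, $|y_n|$ decreases by at least $h/8$ per step until it is at most $1/4$, and it then stays at most $1/4$.
3. On a ridge, $y_n\geqslant1/2$ implies $y_{n+1}\geqslant1/2$.

Let $b_k+1$ be the right end of the $k$-th ridge. We say that a sequence $(x_n,y_n)$ *passes above* $b_k$ if $|x_n-b_k|\leqslant1/4$ for some $n$, and $y_n\geqslant1/2$ whenever $|x_n-b_k|\leqslant1$.

**Step 1: each ridge is biased.** We show that for $k>1/h$, given the past up to the entrance in cell $k$, the scheme passes above $b_k$ with probability at least $\frac12+c\sqrt h$.

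Let $\nu$ be the first index in the cell with $|y_\nu|\leqslant1/4$. By fact 2, $x_\nu$ is within distance $35$ of the beginning of the valley. From time $\nu$, and from the same point, run the system

$$\bar x_{n+1}=\bar x_n+h(1+\xi'_n),\qquad\bar y_{n+1}=\big(1+h(2a(\bar x_n)-1)\big)\bar y_n+h\xi_n.$$

It coincides with the scheme until the first index $n_1$ at which $\bar x$ is beyond the valley, and $n_1-\nu\geqslant3\ell/h$. Set

$$n_2=n_1+\lceil40/h\rceil,\qquad n_3=n_2+\lceil2\ell/h\rceil.$$

By fact 1, for $n_2\leqslant n\leqslant n_3$ both $x_n$ and $\bar x_n$ are on the ridge, to the left of $b_k-1$.

Condition on the past up to $\nu$ and on all the $\xi'_n$. The sequence $\bar x$ and the indices $n_1,n_2,n_3$ are then fixed, and $\bar y_n$ is an affine function of the independent variables $\xi_i$.

For $n_1\leqslant n\leqslant n_2$, its mean is $O(h^3)$ and the sum of the squares of its coefficients is $O(h)$. By Hoeffding's inequality, outside an event of probability $h$, we have $|\bar y_n|\leqslant C\sqrt{h\ell}$ on this whole range.

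On this good event, as long as $|y_n-\bar y_n|\leqslant\sqrt{h\ell}$, we have $\chi(y_n)\leqslant Ch\ell$. Hence $|x_n-\bar x_n|\leqslant Ch\ell$, and

$$|y_{n+1}-\bar y_{n+1}|\leqslant(1+h)|y_n-\bar y_n|+Ch(h\ell)^{3/2}.$$

By induction, $|y_{n_2}-\bar y_{n_2}|\leqslant C(h\ell)^{3/2}$.

Let $S=(1+h)^{-(n_3-n_2)}\bar y_{n_3}$, and let $\tilde y$ solve $\tilde y_{n+1}=(1+h)\tilde y_n+h\xi_n$ from $\tilde y_{n_2}=y_{n_2}$. If the good event holds and $S>h^{5/4}$, then

$$\tilde y_{n_3}=(1+h)^{n_3-n_2}\big(S+y_{n_2}-\bar y_{n_2}\big)>1.$$

The sequence $\tilde y$ cannot leave $(-\infty,-1/4]$ once it is there, so it first exits $[-1,1]$ through the top. It equals $y$ up to and including that exit. By fact 3, the scheme passes above $b_k$. It remains to prove that

$$\mathbb P(S>h^{5/4})\geqslant\tfrac12+c\sqrt h.\tag{14}$$

We have $S=O(h^3)+\sum_ic_i\xi_i$, where $0<c_i\leqslant Ch$ and $\sum c_i^2\leqslant Ch$. Moreover, $c_i\geqslant ch$ for the indices $n_1\leqslant i<n_2$, of which there are more than $1/h$. Let $\widehat S$ be $\sum c_i\xi_i$ divided by its standard deviation, which is of order $\sqrt h$. The third cumulant $k_3$ of $\widehat S$ satisfies $-C\sqrt h\leqslant k_3\leqslant-c\sqrt h$.

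Let $\varphi$ be the characteristic function of $\widehat S$, and let $\delta>0$ be a small constant. A Taylor expansion of $\ln\varphi$ gives

$$\varphi(u)=e^{-u^2/2}\Big(1-\frac{ik_3u^3}6\Big)+O\big(h(u^4+u^6)e^{-u^2/4}\big)\qquad\text{for }|u|\leqslant\delta/\sqrt h.$$

The characteristic function of $\xi$ is $O(1/|u|)$, and its modulus is bounded away from $1$ outside any neighborhood of $0$. Using the indices $n_1\leqslant i<n_2$, we get

$$|\varphi(u)|\leqslant Ce^{-c/h}u^{-2}\qquad\text{for }|u|>\delta/\sqrt h.$$

So $\widehat S$ has a density bounded by $C$, and Fourier inversion gives

$$\mathbb P(\widehat S>0)=\frac12+\frac1\pi\int_0^\infty\frac{\operatorname{Im}\varphi(u)}u\,du=\frac12-\frac{k_3}{6\sqrt{2\pi}}+O(h).$$

Moving the threshold from $0$ to $Ch^{3/4}$ changes this probability by $O(h^{3/4})$. This proves (14).

**Step 2: the bias accumulates.** Let $R=\lfloor\min(h^{-2},c_2hN/\ell)\rfloor$. For $c_2$ small, fact 1 shows that the scheme crosses the first $2R$ cells in fewer than $N$ steps. The hypothesis on $N$ gives $hR\to+\infty$.

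Let $\mathcal A$ be the set of sequences of $N+1$ points that pass above more than half of the points $b_{R+1},\dots,b_{2R}$. By Step 1 and Azuma's inequality,

$$\mathbb P(X\notin\mathcal A)\leqslant e^{-chR}\to0.$$

Let $\mathcal A'$ be the image of $\mathcal A$ under the reflection $y\mapsto-y$. For a sequence of $\mathcal A$ and a sequence of $\mathcal A'$, there is a point $b_k$ that they pass on opposite sides. Their uniform distance is therefore at least $3/4$, and the $1/4$-neighborhoods of $\mathcal A$ and $\mathcal A'$ are disjoint.

The function $F$ is even in $y$, and $\Sigma$ is a multiple of the identity. The law of $Y$ is thus invariant under the reflection. So $(Y_{t_n})_{n\leqslant N}$ is within $1/4$ of $\mathcal A$ with probability at most $1/2$, and

$$\pi_N(1/4)\geqslant\mathbb P(X\in\mathcal A)-\frac12\longrightarrow\frac12.\qquad\square$$
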